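# A SHARP COMPLETION OF PONTRYAGIN'S PRINCIPLE FOR STATE-CONSTRAINED OPTIMAL CONTROL OF SEMILINEAR ELLIPTIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the control of monotone semilinear elliptic equations in dimension $n\ge2$, with a compact control set and a pointwise state constraint that is inactive on the boundary. Under a stability or a normality assumption, we prove a pointwise first order necessary condition that does not follow from Pontryagin's principle. Under two nondegeneracy hypotheses, this condition and the qualified principle are together equivalent to stationarity with respect to the uniform norm of the state. For a scalar control entering affinely, the condition gives an explicit lower bound on the density of the state constraint multiplier. The bound depends on the dimension and comes from a sharp inequality for nonnegative functions with bounded Laplacian. We deduce a sharp existence criterion for a class of on-off control problems, and a necessary condition for strongly stable control problems governed by the obstacle problem.

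**Key words.** Pontryagin's principle, state constraints, semilinear elliptic equations, strong minima, relaxed controls, sharp inequalities

**AMS subject classifications.** 49K20, 49J20, 35J61, 35R35, 26D10

**1. Introduction.** Bonnans and Casas [3] proved a qualified Pontryagin's principle for state-constrained semilinear elliptic problems, under a stability hypothesis that holds for almost every level of the constraint. The non qualified principle needs no such hypothesis; see Yong [21] and Casas and Yong [6]. As Section 4 of [3] shows, the principle comes from stationarity with respect to Ekeland's distance, that is, from changing the control on small sets. However, a control can be changed on a large set while its state hardly moves. We ask which conditions express stationarity with respect to the uniform norm of the state, the norm in which the constraint is posed and strong minima are defined.

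The answer differs from Pontryagin's principle where the Hamiltonian has several minimizers. This is the usual situation on a contact set of positive measure when the control enters affinely, or when a discrete control is relaxed. It is excluded by the growth conditions on the Hamiltonian in the second order theories of Bayen, Bonnans and Silva [2] and of Casas, de los Reyes and Tröltzsch [5]. Without state constraints, it is the subject of Kelley's condition [12] and of Dmitruk's conditions involving the control set [7]. For partial differential equations, Mazari, Nadin and Privat [14] and Mazari-Fouquer and Nadin [15] studied it by means of rapidly oscillating perturbations. On the contact set the variation of the state must have a sign, so these arguments do not apply.

The missing condition takes the following form in the simplest case. Let the equation be $Ay=f(x,y,u)$ and the constraint $y\le\psi$. Suppose that $f$ and the cost are affine in $u\in[u_-,u_+]$, with $f_u>0$. Pontryagin's principle says that the density $m$ of the multiplier is nonnegative. For a strongly stable problem we prove that, almost everywhere on the part of the contact set where $u_-<\bar u<u_+$,

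$$m\ \ge\ -H_{yu}\,C_n(\bar u-u_-,\,u_+-\bar u),$$

where $H$ is the Hamiltonian and

$$C_n(a,b)=2\,\frac{\int_0^a t\,(b+t)^{-1-2/n}\,dt}{\int_0^a (b+t)^{-1-2/n}\,dt}.\tag{1.1}$$

The constant cannot be improved. It increases strictly with $n$: for $a=b=1$ the formula gives $2/3$, $4\log2-2\approx0.773$ and approximately $0.810$ for $n=1,2,3$. Thus perturbations depending on a single variable do not give the right condition.

For general compact control sets we obtain a cell condition, whose role resembles that of quasiconvexity in the theory of strong minima; see Grabovsky and Mengesha [10]. Its sufficiency for stationarity is proved by the blow-up method of Fonseca and Müller [9]. The main difficulty is to identify the constant (1.1). The optimal perturbations are coated balls that leave the state unchanged outside, like the inclusions of Hashin and Shtrikman [11]. To prove their optimality, we embed an arbitrary competitor in a family of obstacle problems, similar to the one that describes Hele-Shaw flow [8]. We then prove a monotonicity formula for the torsional rigidity along this family, in which Weinberger's function [20] appears.

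The problem is formulated in Section 2 and the main theorems are stated in Section 3. Section 4 contains the sharp inequality and Section 5 two technical results. These are used in Sections 6 and 7 to prove the necessary condition and its converse. Section 8 deals with existence without convexity, and Section 9 with variational inequalities.

**2. Setting of the problem.** Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected open set with Lipschitz boundary $\Gamma$, and let $K$ be a nonempty compact subset of a Euclidean space. The state equation is

$$Ay=f(x,y,u)\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma,\tag{2.1}$$

where $Ay=-\sum\partial_j(a_{ij}\partial_iy)$ is uniformly elliptic with Lipschitz coefficients. The control problem is

$$(P_\delta)\qquad \min\ J(u)=\int_\Omega L(x,y_u,u)\,dx,\qquad u(x)\in K\ \text{a.e.},\qquad g(x,y_u(x))\le\delta\ \text{ in }\overline\Omega .$$

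The following assumptions are in force throughout.

- The functions $f,L$ are measurable in $x$, the functions $f,f_y,L,L_y$ are continuous in $(y,u)$, and $f_y\le0$.
- For $y$ in a bounded set and $u\in K$, $|f|+|f_y|$ is bounded by a function of $L^s(\Omega)$ and $|L|+|L_y|$ by a function of $L^1(\Omega)$. Here $n/2<s<\infty$ and $s\ge2$.
- The functions $g,g_y$ are continuous on $\overline\Omega\times\mathbb R$, and $g(x,0)<\delta$ on $\Gamma$.

A relaxed control is a measurable family $\nu$ of probability measures $\nu(x)$ on $K$. Functions of $u$ are extended to measures by integration. The set $\mathcal R$ of relaxed controls is convex and weakly$^\star$ compact, and the ordinary controls are dense in it; see Warga [19]. We denote by $(R_\delta)$ the problem posed over $\mathcal R$. Ekeland's distance extends to $\mathcal R$ as $d(\nu,\nu')=\frac12\int_\Omega\|\nu(x)-\nu'(x)\|\,dx$, with the total variation norm.

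For use in Section 9, we allow in this section the more general equation

$$Ay+\xi=f(x,y,\nu),\qquad \xi\in\beta(y),\qquad y|_\Gamma=0.\tag{2.2}$$

Here $\beta$ is either zero or the subdifferential of the indicator function of $[0,\infty)$. We use the following facts from [3, Theorems 2.1 and 7.1, Lemma 2.2] and their proofs. Equation (2.2) has a unique solution $y_\nu\in H_0^1(\Omega)\cap C_0(\Omega)$, with $\xi_\nu\in L^s(\Omega)$, and the states are uniformly bounded. For $0\le c\in L^s(\Omega)$, the operator $(A+c)^{-1}:L^s(\Omega)\to C_0(\Omega)$ is compact, with norm bounded independently of $c$.

We fix $\Theta\in L^s(\Omega)$, $\Theta\ge1$, that bounds $|f|+|f_y|$ for $|y|\le1+\sup_\nu\|y_\nu\|_\infty$. The next estimate is a variant of [3, Proposition 7.2].

LEMMA 2.1. *Let $\tilde y\in H_0^1(\Omega)\cap C_0(\Omega)$ and $\tilde\xi\in\beta(\tilde y)$, with $A\tilde y,\tilde\xi\in L^s(\Omega)$. Then for every $\nu\in\mathcal R$*

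$$\|y_\nu-\tilde y\|_\infty\le2\,\|A^{-1}(f(\cdot,\tilde y,\nu)-\tilde\xi-A\tilde y)\|_\infty .$$

*Proof.* Let $e$ be the function inside the norm on the right, and put $\varphi=(y_\nu-\tilde y-e-\|e\|_\infty)^+\in H_0^1(\Omega)$. Where $\varphi>0$ we have $y_\nu>\tilde y$, and therefore

$$A(y_\nu-\tilde y-e)=f(\cdot,y_\nu,\nu)-f(\cdot,\tilde y,\nu)-\xi_\nu+\tilde\xi\le0 .$$

Testing with $\varphi$ gives $\varphi=0$. The lower bound is proved in the same way. □

If $\nu_k\to\nu$ weakly$^\star$, then $f(\cdot,y_\nu,\nu_k)\to f(\cdot,y_\nu,\nu)$ weakly in $L^s(\Omega)$. The lemma and the compactness of $A^{-1}$ give $y_{\nu_k}\to y_\nu$ uniformly. Hence $J$ and the constraint violation

$$V(\nu)=\|(g(\cdot,y_\nu)-\delta)^+\|_\infty$$

are continuous on $\mathcal R$, and $(R_\delta)$ has a solution whenever it is feasible. Until Section 9 we take $\beta=0$.

Following [3], we call $(P_\delta)$ *strongly stable on the right* if, for some $r\ge0$,

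$$\inf(P_\delta)-\inf(P_{\delta'})\le r(\delta'-\delta)$$

for all $\delta'\ge\delta$ close to $\delta$. The same definition applies to $(R_\delta)$. Since the optimal cost is monotone in $\delta$, this holds at almost every feasible level [3, Proposition 3.2].

**3. The completed minimum principle.** Let $\bar\nu\in\mathcal R$ be feasible, with state $\bar y$. Its contact set $\Sigma=\{x:g(x,\bar y(x))=\delta\}$ is a compact subset of $\Omega$. We put

$$\gamma(x)=g_y(x,\bar y(x))\,\chi_\Sigma(x).$$

Square brackets denote evaluation along $\bar y$; for instance, $f[\nu]=f(x,\bar y(x),\nu)$. The Hamiltonian is $H^\alpha=\alpha L+pf$, and $H=H^1$.

A *multiplier* consists of a number $\alpha\in\{0,1\}$, a finite measure $\mu\ge0$ on $\Sigma$ with $(\alpha,\mu)\ne0$, and a function $p\in W_0^{1,q}(\Omega)$ for all $q<n/(n-1)$, such that

$$A^\star p=H^\alpha_y[\bar\nu]+\gamma\mu,\qquad H^\alpha[\bar\nu]=\min_{v\in K}H^\alpha[v]\quad\text{a.e. in }\Omega.\tag{3.1}$$

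The equation is understood by transposition [18], with test functions $z\in H_0^1(\Omega)$ such that $Az\in L^s(\Omega)$. Note that $p\in L^{s'}(\Omega)$. The multiplier is *normal* if $\alpha=1$ and *abnormal* otherwise.

Given a normal multiplier, write $\mu=m\,dx+\mu^\perp$, with $\mu^\perp$ singular. Let $M(x)\subset K$ be the set of minimizers of the Hamiltonian at $x$, and define

$$h_\nu=f[\nu]-f[\bar\nu],\qquad \eta_\nu=H_y[\nu]-H_y[\bar\nu],$$

$$Z(x)=\operatorname{co}\{(h_v(x),\eta_v(x)):v\in M(x)\}.$$

The set $Z(x)\subset\mathbb R^2$ is compact and convex, contains the origin, and depends measurably on $x$. Finally, let $A_x=-\sum a_{ij}(x)\partial_{ij}$ be the operator on $\mathbb R^n$ with coefficients frozen at $x$.

DEFINITION 3.1. *A normal multiplier satisfies the cell condition at $x$ if*

$$\int_{\mathbb R^n}\big(\eta(\xi)-\gamma(x)m(x)\big)\,z(\xi)\,d\xi\ge0\tag{3.2}$$

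*for all $z\in C_c^1(\mathbb R^n)$ and $\eta\in L^\infty(\mathbb R^n)$ such that $\gamma(x)z\le0$, $A_xz\in L^\infty(\mathbb R^n)$ and $(A_xz,\eta)\in Z(x)$ a.e.*

A linear change of variables shows that $A_x$ can be replaced by $-\Delta$ in this definition.

DEFINITION 3.2. *A feasible control $\bar\nu$ is stationary with respect to the state if there are $r\ge0$ and a function $\phi$, with $\phi(0)=0$ and $\phi(t)=o(t)$ as $t\searrow0$, such that*

$$J(\nu)+rV(\nu)+\phi(\|y_\nu-\bar y\|_\infty)\ge J(\bar\nu)\qquad\forall\nu\in\mathcal R.\tag{3.3}$$

THEOREM 3.3 (Completed Pontryagin's Principle). *Let $\bar\nu$ be a solution of $(P_\delta)$ or of $(R_\delta)$. Assume that this problem is strongly stable on the right, or that $\bar\nu$ has no abnormal multiplier. Then $\bar\nu$ has a normal multiplier, and every normal multiplier satisfies the cell condition a.e. in $\Omega$.*

THEOREM 3.4 (Characterization of Stationarity). *Let $\bar\nu\in\mathcal R$ be feasible, and assume:*

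**A1)** *$g_y(x,\bar y(x))\ne0$ on $\Sigma$;*

**A2)** *for a.e. $x$, at most one $v\in K$ satisfies both $f[v]=f[\bar\nu]$ and $L[v]=L[\bar\nu]$.*

*Then $\bar\nu$ is stationary with respect to the state if and only if it has a normal multiplier that satisfies the cell condition a.e. in $\Omega$.*

No regularity of the contact set or of the multiplier is assumed. Hypothesis A2) holds, for example, if $f$ is one-to-one in the control. Stationarity is a first order property and does not imply local optimality.

The cell condition is void where $M(x)$ is a single point. The next theorem evaluates it when $Z(x)$ is a segment.

THEOREM 3.5. *Let $a,b>0$, and let $w\in C_c^1(\mathbb R^n)$ satisfy $w\ge0$ and $-a\le\Delta w\le b$. Then*

$$\int_{\mathbb R^n}|\nabla w|^2\,dx\le C_n(a,b)\int_{\mathbb R^n}w\,dx.\tag{3.4}$$

*Equality holds for the coated balls $W_R$, $R>0$. These are the nonnegative radial $C^1$ functions such that, with $R'=(1+a/b)^{1/n}R$,*

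$$\Delta W_R=-a\ \text{ in }B_R,\qquad \Delta W_R=b\ \text{ in }B_{R'}\setminus B_R,\qquad W_R=0\ \text{ outside }B_{R'}.$$

COROLLARY 3.6. *Suppose that $Z(x)=\{(h,\kappa h):-a\le h\le b\}$, with $a,b>0$. Then the cell condition at $x$ is equivalent to*

$$\begin{cases}\gamma m+\kappa\,C_n(a,b)\ge0&\text{if }\gamma(x)>0,\\ |\gamma|m+\kappa\,C_n(b,a)\ge0&\text{if }\gamma(x)<0,\\ \kappa\ge0&\text{if }\gamma(x)=0.\end{cases}\tag{3.5}$$

*If $Z(x)$ only contains this segment, the cell condition still implies (3.5).*

*Proof.* With $A_x=-\Delta$ and $\eta=-\kappa\Delta z$, the integral in (3.2) is $\kappa\int|\nabla z|^2+|\gamma|m\int|z|$. This settles the cases $\gamma=0$ and $\kappa\ge0$. In the remaining cases, apply Theorem 3.5 to $w=-z$ if $\gamma>0$ and to $w=z$ if $\gamma<0$. □

For a scalar affine control strictly between its bounds, with $f_u\neq0$, the corollary applies with $\kappa=H_{yu}/f_u$. Since $C_n$ is homogeneous of degree one, this gives the bound stated in the introduction. The last line of (3.5) is a condition of Kelley's type.

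**4. A sharp inequality for nonnegative functions.** Fix $R>0$ and an open ball $B$ containing the support of $W_R$. Given $0\le\varrho\le(a+b)\chi_{B_R}$ and $t\in[0,a]$, let $w_t$ be the solution of the obstacle problem

$$\min\Big\{\int_B\big(\tfrac12|\nabla v|^2+(b+t-\varrho)v\big)dx:\ v\in H_0^1(B),\ v\ge0\Big\}.\tag{4.1}$$

We use the following standard properties [13]. The solution increases with $\varrho$, decreases with $t$, and depends continuously in $H_0^1(B)$ on $\varrho-t\in H^{-1}(B)$. It belongs to $W^{2,q}(B)$ for all $q<\infty$, and

$$\Delta w_t\le b+t-\varrho,\quad\text{with equality in }D_t=\{w_t>0\}.$$

Moreover $0\le w_t\le W_R$ and $w_a=0$.

Let $\tau_t\in H_0^1(D_t)$ solve $-\Delta\tau_t=1$ in $D_t$, and extend it by zero. It is bounded and nonnegative, and it is smooth in $D_t$. The torsional rigidity of $D_t$ is

$$T(t)=\int\tau_t\,dx=\int|\nabla\tau_t|^2dx .$$

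LEMMA 4.1. *The function $T$ is nonincreasing, and*

$$\int w_t\,dx=\int_t^aT(t')\,dt',\qquad \int|\nabla w_0|^2dx=2\int_0^a t\,T(t)\,dt.\tag{4.2}$$

*Proof.* The function $U=w_t-w_{t+\epsilon}$ is nonnegative and vanishes outside $D_t$. It satisfies $-\Delta U\le\epsilon$ in $D_t$, with equality in $D_{t+\epsilon}$. By the maximum principle,

$$\epsilon\,\tau_{t+\epsilon}\le U\le\epsilon\,\tau_t.\tag{4.3}$$

This gives the monotonicity and the first identity. The minimum value in (4.1) equals $-\frac12\int|\nabla w_t|^2$, and its derivative with respect to $t$ is $\int w_t$. Integration over $[0,a]$ gives the second identity. □

PROPOSITION 4.2. *Let $\varrho=(a+b)\chi_E$, where $E\subset B_R$ is a nonempty finite union of open balls. Then $(b+t)^{1+2/n}\,T(t)$ is nonincreasing on $(0,a)$.*

*Proof.* Fix $t\in(0,a)$ and $k>b+t$. Write $D=D_t$, $\tau=\tau_t$, $U=w_t-w_{t+\epsilon}$ and $\ell(x)=\operatorname{dist}(x,\mathbb R^n\setminus D)$. We first show that, for small $\epsilon>0$,

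$$U\le\tfrac k2\,\ell^2.\tag{4.4}$$

In each ball of $E$ we have $\Delta w_t\le t-a<0$, so $w_t$ is positive there. By Hopf's lemma, at a zero on the boundary of this ball the gradient of $w_t$ would not vanish, which is impossible for a nonnegative $C^1$ function. Hence $\overline E\subset D$, and $\Delta w_t=(b+t)\chi_D$ near $\partial D$.

For nonnegative solutions of this equation, Caffarelli's theorem [4, Theorem 1] states that $\partial_{ee}w_t(x)\ge-o(1)$ as $x\in D$ approaches the free boundary, uniformly in the unit vector $e$. Since the trace of the Hessian is $b+t$, it follows that $\partial_{ee}w_t\le k$ in $D$ near $\partial D$. Integrating twice from the nearest boundary point, we get $U\le w_t\le\frac k2\ell^2$ on $\{\ell\le\ell_0\}$, for some $\ell_0>0$ independent of $\epsilon$. On $\{\ell>\ell_0\}$, (4.4) follows from (4.3).

Now fix $x_0\in D$ and put

$$\lambda=1+\frac{\epsilon}{nk},\qquad Y(x)=x_0+\lambda(x-x_0)-\frac\epsilon k\nabla\tau(x_0),$$

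$$G(x)=\frac\epsilon\lambda\,\tau(Y(x))+\frac k2\,|Y(x)-x|^2.$$

The open set $O=\{x\in D:Y(x)\in D\}$ contains $x_0$ for small $\epsilon$. In this set

$$\Delta G=-\epsilon\lambda+nk(\lambda-1)^2=-\epsilon ,$$

so $U-G$ is subharmonic in $O$. If $x\in\partial O$, then one of the points $x$, $Y(x)$ lies outside $D$, and so $\ell(x)\le|Y(x)-x|$. By (4.4) and $\tau\ge0$, the upper limit of $U-G$ at every point of $\partial O$ is nonpositive. Therefore $U(x_0)\le G(x_0)$. Expanding $G(x_0)$ in powers of $\epsilon$, we obtain

$$\liminf_{\epsilon\searrow0}\frac{\epsilon\tau-U}{\epsilon^2}\ge\frac1{2k}\Big(|\nabla\tau|^2+\frac2n\,\tau\Big)\quad\text{at every point of }D.\tag{4.5}$$

The quotient on the left is nonnegative by (4.3). If $T$ is differentiable at $t$, then by (4.2) its integral tends to $-T'(t)/2$. We apply Fatou's lemma and let $k\searrow b+t$. This gives

$$-(b+t)\,T'(t)\ge(1+2/n)\,T(t)\quad\text{for a.e. }t.$$

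Since $T$ is nonincreasing, the singular part of its derivative is nonpositive. The result follows. □

*Proof of Theorem 3.5.* Let $\varrho$ first be as in Proposition 4.2. Consider the measure $(b+t)^{-1-2/n}dt$ on $(0,a)$. Chebyshev's integral inequality for the increasing function $t$ and the nonincreasing function $(b+t)^{1+2/n}T(t)$ reads

$$2\int_0^a t\,T(t)\,dt\le C_n(a,b)\int_0^aT(t)\,dt .$$

By (4.2), $w_0$ satisfies (3.4).

Such functions $\varrho$ are weakly$^\star$ dense in $\{0\le\varrho\le(a+b)\chi_{B_R}\}$, hence dense for the norm of $H^{-1}(B)$. So $w_0$ satisfies (3.4) for every $\varrho$ in this set. Given $w$ as in the theorem, choose $B_R$ containing its support and take $\varrho=(b-\Delta w)\chi_{\{w>0\}}$. Then $-\Delta w+b-\varrho$ is nonnegative and vanishes where $w>0$. Thus $w=w_0$, which proves (3.4).

Finally, let $\varrho=(a+b)\chi_{B_R}$. Then $w_t$ is the coated ball with parameters $a-t$ and $b+t$, so $D_t$ is the ball of radius $R\,((a+b)/(b+t))^{1/n}$. Hence $(b+t)^{1+2/n}T(t)$ is constant, and equality holds for $w_0=W_R$. □

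**5. Variation of the cost and correction of the state.** The first result is the counterpart of the Hamiltonian formula of [3, Proposition 4.2], with a fixed adjoint state.

PROPOSITION 5.1. *Let a normal multiplier be given. Then, uniformly for $\nu\in\mathcal R$ and with $z=y_\nu-\bar y$,*

$$J(\nu)-J(\bar\nu)=\int_\Omega(H[\nu]-H[\bar\nu])\,dx+\int_\Omega\eta_\nu z\,dx-\int_\Sigma\gamma z\,d\mu+o(\|z\|_\infty).\tag{5.1}$$

*Proof.* The state and adjoint equations give

$$\int_\Omega p\,(f(x,y_\nu,\nu)-f[\bar\nu])\,dx=\int_\Omega H_y[\bar\nu]\,z\,dx+\int_\Sigma\gamma z\,d\mu .$$

Consequently

$$J(\nu)-J(\bar\nu)=\int_\Omega\big(H(x,y_\nu,\nu,p)-H[\bar\nu]-H_y[\bar\nu]z\big)dx-\int_\Sigma\gamma z\,d\mu .$$

We expand $H(x,\cdot,\nu,p)$ at $\bar y$. The remainder is at most

$$\|z\|_\infty\int_\Omega\ \sup_{v\in K,\ |t|\le\|z\|_\infty}|H_y(x,\bar y+t,v,p)-H_y[v]|\,dx,$$

and the integral tends to zero by dominated convergence. □

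The perturbations in Section 6 have size $\epsilon^2$ in the state, and the control may be modified only on a measurable set $S$. The next lemma compensates for the holes of $S$, with an error of smaller order.

LEMMA 5.2. *Let $S\subset\Omega$ have positive measure, and let $1\le\Theta\in L^s(\Omega)$. There are a compact set $S_0\subset S$ of positive measure and numbers $\omega(\epsilon)\to0$ with the following property. Put $N_\epsilon=\{x:\operatorname{dist}(x,S_0)<\epsilon\}$. If $\epsilon$ is small and $|e|\le\Theta\chi_{N_\epsilon\setminus S}$, then there is a function $c$ such that*

$$|c|\le\omega(\epsilon)\chi_S,\qquad \|A^{-1}(e+c)\|_\infty\le\omega(\epsilon)\,\epsilon^2 .$$

*Proof.* By the theorems of Lebesgue and Egorov, we can choose $S_0$ so that

$$\sigma(\epsilon)=\sup_{x\in S_0}\epsilon^{-n/s}\|\Theta\|_{L^s(B_{2\epsilon}(x)\setminus S)}\longrightarrow0 .$$

For $\lambda\in L^\infty(\Omega)$, let $q\in H_0^1(\Omega)$ solve $A^\star q=\lambda$. By duality, $\|q\|_{L^{s'}}\le C\|\lambda\|_{L^1}$. For concentric balls contained in $\Omega$ we also have

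$$\|q\|_{L^{s'}(B_{2\epsilon})}\le C\epsilon^{-n/s}\big(\|q\|_{L^1(B_{4\epsilon})}+\epsilon^2\|\lambda\|_{L^1(B_{4\epsilon})}\big).\tag{5.2}$$

To see this, write $q=q_1+q_2$, where $q_1\in H_0^1(B_{4\epsilon})$ solves $A^\star q_1=\lambda$. Apply the rescaled duality estimate to $q_1$, and the local bound $\sup_{B_{2\epsilon}}|q_2|\le C\epsilon^{-n}\|q_2\|_{L^1(B_{4\epsilon})}$ to $q_2$.

Cover $N_\epsilon$ by the balls of radius $2\epsilon$ centered at a maximal $\epsilon$-separated subset of $S_0$. The doubled balls lie in $N_{4\epsilon}$ and have bounded overlap. Put $\Phi(\epsilon)=\int_{N_\epsilon\setminus S}\Theta|q|\,dx$. Hölder's inequality and (5.2) give

$$\Phi(\epsilon)\le C\sigma(\epsilon)\Big(\int_S|q|\,dx+\Phi(4\epsilon)+\epsilon^2\|\lambda\|_{L^1}\Big).$$

Let $\omega(\epsilon)$ be the least constant such that

$$\Phi(\epsilon)\le\omega(\epsilon)\Big(\int_S|q|\,dx+\epsilon^2\|\lambda\|_{L^1}\Big)\qquad\forall\lambda\in L^\infty(\Omega).$$

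Then $\omega(\epsilon)\le C\epsilon^{-2}$ and $\omega(\epsilon)\le C\sigma(\epsilon)(1+16\,\omega(4\epsilon))$. Since $16C\sigma(\epsilon)\le1/2$ for small $\epsilon$, iteration shows that $\omega$ is bounded near zero. The same inequality then gives $\omega(\epsilon)\to0$.

The set $\{c:|c|\le\omega(\epsilon)\chi_S\}$ is convex and weakly$^\star$ compact. By the minimax theorem,

$$\min_c\|A^{-1}(e+c)\|_\infty=\sup_{\|\lambda\|_{L^1}\le1}\Big(\int_\Omega qe\,dx-\omega(\epsilon)\int_S|q|\,dx\Big)\le\omega(\epsilon)\,\epsilon^2.\qquad\square$$

**6. Proof of the completed minimum principle.** We say that $\bar\nu$ is *locally stationary* if there is $d_0>0$ such that the inequality in (3.3) holds whenever $d(\nu,\bar\nu)\le d_0$. Theorem 3.3 and the necessity part of Theorem 3.4 follow from Propositions 6.1–6.3 below.

For $\nu\in\mathcal R$, put

$$z_\nu=(A-f_y[\bar\nu])^{-1}h_\nu,\qquad j(\nu)=\int_\Omega\big(L_y[\bar\nu]z_\nu+L[\nu]-L[\bar\nu]\big)dx .$$

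Both are affine in $\nu$. If $p$ solves the adjoint equation for given $\alpha$ and $\mu$, then

$$\int_\Omega(H^\alpha[\nu]-H^\alpha[\bar\nu])\,dx=\alpha j(\nu)+\int_\Sigma\gamma z_\nu\,d\mu.\tag{6.1}$$

By measurable selection, the minimum condition in (3.1) holds exactly when (6.1) is nonnegative for all $\nu$.

Given $\nu,\nu^*\in\mathcal R$, let $\nu^t=(1-t)\nu+t\nu^*$. The quotient $q=(y_{\nu^t}-y_\nu)/t$ solves

$$Aq-cq=f(\cdot,y_\nu,\nu^*)-f(\cdot,y_\nu,\nu),$$

where $c\le0$ is the mean of $f_y(\cdot,y,\nu^t)$ over $y$ between $y_\nu$ and $y_{\nu^t}$. Thus $q$ is uniformly bounded. As $t\to0$ and $d(\nu,\bar\nu)\to0$, the coefficient $c$ and the right hand side converge in $L^s(\Omega)$ to $f_y[\bar\nu]$ and $h_{\nu^*}$. Hence, in this limit,

$$|J(\nu^t)-J(\nu)|\le Ct,\qquad (y_{\nu^t}-y_\nu)/t\to z_{\nu^*}\ \text{ uniformly}.\tag{6.2}$$

PROPOSITION 6.1. *Under the hypotheses of Theorem 3.3, $\bar\nu$ is locally stationary.*

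*Proof.* Strong stability gives $J+rV\ge J(\bar\nu)$ for all controls of the problem with $V$ less than a fixed positive number. In the case of $(P_\delta)$, this extends to relaxed controls by density. The conclusion follows.

Suppose now that there is no abnormal multiplier. Then some $\nu^*$ satisfies $\gamma z_{\nu^*}<0$ on $\Sigma$. Otherwise, the minimax theorem would give a probability measure $\mu$ on $\Sigma$ for which (6.1), with $\alpha=0$, is nonnegative for all $\nu$.

By (6.2) there are $c_0,t_0,d_0>0$ with the following property. If $0<t\le t_0$ and $d(\nu,\bar\nu)\le d_0$, then

$$g(\cdot,y_{\nu^t})\le g(\cdot,y_\nu)-c_0t$$

in a fixed neighborhood of $\Sigma$, and $g(\cdot,y_{\nu^t})<\delta$ outside it. Decrease $d_0$ so that also $V(\nu)<c_0t_0$. For $V(\nu)/c_0<t\le t_0$, the control $\nu^t$ satisfies the constraint strictly. It is therefore a limit of feasible ordinary controls, and

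$$J(\bar\nu)\le J(\nu^t)\le J(\nu)+Ct.$$

It remains to let $t\searrow V(\nu)/c_0$. □

PROPOSITION 6.2. *A locally stationary control has a normal multiplier.*

*Proof.* Insert $(1-t)\bar\nu+t\nu^*$ in (3.3), divide by $t$ and let $t\to0$. This gives

$$\max\Big\{j(\nu^*)+\int_\Sigma\gamma z_{\nu^*}\,d\mu:\ \mu\ge0,\ \mu(\Sigma)\le r\Big\}\ge0\qquad\forall\nu^*\in\mathcal R .$$

By the minimax theorem, one measure $\mu$ serves for all $\nu^*$. We conclude by (6.1). □

PROPOSITION 6.3. *Every normal multiplier of a locally stationary control satisfies the cell condition a.e.*

*Proof.* By Lusin's theorem, almost every $x_0$ belongs to, and is a density point of, a compact set $S_1\subset\Omega$ with the following properties:

- $m$, $\Theta$ and $Z$ are continuous on $S_1$, the last in the Hausdorff metric;
- $\mu^\perp(S_1)=0$;
- $S_1$ lies in one of the sets $\Omega\setminus\Sigma$, $\{\gamma\ne0\}$, $\Sigma\cap\{\gamma=0\}$.

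Suppose that (3.2) fails at such a point $x_0$ for a pair $(z,\eta)$. Set $\eta=0$ outside the support of $z$, mollify and rescale. Since $Z(x_0)$ is convex, we may thus assume that $z,\eta\in C_c^\infty(B_1)$. Put

$$h=A_{x_0}z,\qquad I=\int\big(\eta-\gamma(x_0)m(x_0)\big)z\,d\xi<0 .$$

As $\int h=0$ and $h\not\equiv0$, the set $Z(x_0)$ contains points with first coordinates $\pm2\ell$, for some $\ell>0$.

We choose a small $\theta>0$, then a small $\rho>0$, and finally let $\epsilon\to0$. The symbol $o_\rho(1)$ denotes quantities that tend to zero with $\rho$, uniformly in $\epsilon$.

*The approximate state.* Let $S=S_1\cap\overline B_\rho(x_0)$, with $|S|\le d_0$, and let $S_0$ be given by Lemma 5.2. Take a maximal $2\epsilon$-separated subset $\{x_1,\dots,x_k\}$ of $S_0$. Then $k\epsilon^n$ is bounded above and below by positive constants as $\epsilon\to0$. For $\varphi$ supported in $B_1$, write $\varphi^\epsilon(x)=\sum_i\varphi((x-x_i)/\epsilon)$, and define

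$$\tilde y=\bar y+(1-\theta)\epsilon^2z^\epsilon .$$

The coefficients of $A$ are Lipschitz, so

$$A\tilde y=f[\bar\nu]+(1-\theta)h^\epsilon+O(\rho+\epsilon).$$

The function $e=(f(\cdot,\tilde y,\bar\nu)-A\tilde y)\chi_{\Omega\setminus S}$ satisfies $|e|\le C\Theta\chi_{N_\epsilon\setminus S}$. By Lemma 5.2 there is $c$, vanishing outside $S$, such that

$$\|c\|_\infty=o(1),\qquad \|A^{-1}(e+c)\|_\infty=o(\epsilon^2).$$

*The control.* By the continuity of $Z$ and measurable selection, there are relaxed controls $\nu^0,\nu^+,\nu^-$ on $S$, carried by $M(x)$, such that

$$(h_{\nu^0},\eta_{\nu^0})=(h^\epsilon,\eta^\epsilon)+o_\rho(1),\qquad h_{\nu^\pm}=\pm\ell .$$

Since $\Theta$ is bounded on $S$, we have uniformly on $S$

$$f\big(\cdot,\tilde y,(1-\theta)\nu^0+\theta\nu^\pm\big)-A\tilde y=\pm\theta\ell+o_\rho(1)+o(1).$$

For small $\rho$ and $\epsilon$, the value $c(x)$ lies between these two numbers. Hence a convex combination $\nu$ of the two controls, with measurable weights, satisfies

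$$f(\cdot,\tilde y,\nu)-A\tilde y=c,\qquad \eta_\nu=\eta^\epsilon+O(\theta)+o_\rho(1)\quad\text{on }S.$$

Put $\nu=\bar\nu$ outside $S$. Then $d(\nu,\bar\nu)\le d_0$ and $H[\nu]=H[\bar\nu]$ a.e. Moreover $f(\cdot,\tilde y,\nu)-A\tilde y=e+c$ in $\Omega$, so Lemma 2.1 gives

$$y_\nu-\bar y=(1-\theta)\epsilon^2z^\epsilon+o(\epsilon^2)\quad\text{uniformly in }\overline\Omega.\tag{6.3}$$

*The constraint.* The function $z^\epsilon$ vanishes outside $N_\epsilon$. On $N_\epsilon$, according to the three possibilities for $S_1$, either $g(\cdot,\bar y)$ stays away from $\delta$, or $g_y(\cdot,\bar y)z^\epsilon\le0$, or $g_y(\cdot,\bar y)=o(1)$. In each case (6.3) gives $V(\nu)=o(\epsilon^2)$.

*The cost.* Since $S_0$ is compact, both $|N_\epsilon\setminus S_0|$ and $\mu(N_\epsilon\setminus S_0)$ tend to zero. On $S_0$ we have $\mu=m\,dx$. From (5.1) and (6.3) we obtain

$$J(\nu)-J(\bar\nu)=(1-\theta)\,\epsilon^2\,k\epsilon^n\big(I+O(\theta)+o_\rho(1)\big)+o(\epsilon^2).$$

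For small $\theta$ and $\rho$, this is at most $-c_1\epsilon^2$, with $c_1>0$ independent of $\epsilon$. Since $V(\nu)=o(\epsilon^2)$ and $\|y_\nu-\bar y\|_\infty=O(\epsilon^2)$, this contradicts local stationarity. □

**7. Proof of the converse.** We assume A1) and A2), and fix a normal multiplier that satisfies the cell condition a.e. We first pass from compactly supported functions to bounded ones. The mean value over $B_R$ is denoted by $\langle\cdot\rangle_R$.

LEMMA 7.1. *For a.e. $x$ and every $b_0>0$ there are numbers $e_R\to0$, as $R\to\infty$, such that*

$$\big\langle(\eta-\gamma(x)m(x))\,\zeta\big\rangle_R\ge-e_R$$

*whenever $|\zeta|\le b_0$, $\gamma(x)\zeta\le0$, $A_x\zeta\in L^\infty(\mathbb R^n)$ and $(A_x\zeta,\eta)\in Z(x)$ a.e. in $\mathbb R^n$.*

*Proof.* By interior estimates, these functions $\zeta$ are of class $C^1$, with uniformly bounded gradients.

Suppose first that the first coordinate takes both signs on $Z(x)$. Let $\varphi\in C_c^\infty(B_R)$ satisfy $0\le\varphi\le1$, $\varphi=1$ on $B_{R-\sqrt R}$ and $|\nabla\varphi|+|D^2\varphi|\le CR^{-1/2}$. Then

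$$A_x(\varphi\zeta)=\varphi A_x\zeta+e,\qquad |e|\le CR^{-1/2}.$$

Take $\theta=C'R^{-1/2}$, with $C'$ large. There is a measurable $\eta'$ such that $((1-\theta)e/\theta,\eta')\in Z(x)$. By convexity, the pair

$$\big((1-\theta)\varphi\zeta,\ (1-\theta)\varphi\eta+\theta\eta'\big)$$

is admissible in (3.2) for large $R$. This gives the result with $e_R=O(R^{-1/2})$.

Suppose next that the first coordinate has constant sign on $Z(x)$. A probability measure on $M(x)$ with first coordinate zero is then carried by points $v$ with $f[v]=f[\bar\nu]$. Since $H[v]=H[\bar\nu]$, these points also satisfy $L[v]=L[\bar\nu]$. By A2), the only such measure is $\bar\nu(x)$.

Hence $Z(x)$ meets the vertical axis only at the origin. By compactness, for each $\theta>0$ there is $C_\theta$ such that $|\eta|\le\theta+C_\theta|h|$ for $(h,\eta)\in Z(x)$. The divergence theorem gives

$$\langle|A_x\zeta|\rangle_R=|\langle A_x\zeta\rangle_R|\le C/R.$$

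Thus $\langle|\eta|\rangle_R\to0$ uniformly. Since $-\gamma(x)m(x)\zeta\ge0$, the result follows. □

*Proof of the sufficiency in Theorem 3.4.* Take $\gamma_0>0$ such that $|\gamma|\ge\gamma_0$ on $\Sigma$, and put

$$\Psi=2\max_{v\in K}|H_y[v]|\in L^1(\Omega),\qquad r=\mu(\Sigma)+\|\Psi\|_{L^1}/\gamma_0 .$$

By (5.1), $J(\nu)\ge J(\bar\nu)$ whenever $y_\nu=\bar y$, and $J$ is bounded. So if (3.3) fails for this $r$, there are $c_0>0$ and controls $\nu_k$ such that

$$J(\nu_k)+rV(\nu_k)\le J(\bar\nu)-c_0\epsilon_k^2,\qquad 0<\epsilon_k^2=\|y_{\nu_k}-\bar y\|_\infty\to0.\tag{7.1}$$

Write

$$z_k=y_{\nu_k}-\bar y,\qquad \zeta_k=z_k/\epsilon_k^2,\qquad \eta_k=\eta_{\nu_k},\qquad F_k=(\eta_k-\gamma m)\zeta_k .$$

All functions are extended by zero outside $\Omega$. Since $V(\nu_k)=O(\epsilon_k^2)$, we may assume that $V(\nu_k)/\epsilon_k^2\to\sigma$. Then $\gamma\zeta_k\le\sigma+o(1)$ uniformly. We shall prove that

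$$\liminf_k\int_\Omega F_k\,dx\ge-\sigma\int_\Omega(m+\Psi/\gamma_0)\,dx.\tag{7.2}$$

The first term of (5.1) is nonnegative, and $-\int\gamma\zeta_k\,d\mu^\perp\ge-\sigma\mu^\perp(\Sigma)-o(1)$. So (7.2) implies

$$\liminf_k\,(J(\nu_k)-J(\bar\nu))/\epsilon_k^2\ge-r\sigma,$$

which contradicts (7.1).

By (5.1) and (7.1), the nonnegative functions $H[\nu_k]-H[\bar\nu]$ tend to zero in $L^1(\Omega)$, and a.e. along a subsequence. For a.e. $x$, the cluster points of $\nu_k(x)$ are therefore carried by $M(x)$. Since $|Az_k-h_{\nu_k}|\le\Theta\epsilon_k^2$, dominated convergence shows that

$$d_k(x)=\operatorname{dist}\big((Az_k(x),\eta_k(x)),Z(x)\big)$$

tends to zero in $L^1(\Omega)$. By Fubini's theorem, along a further subsequence, $d_k(x+\epsilon_k\,\cdot)\to0$ in $L^1_{\rm loc}(\mathbb R^n)$ for a.e. $x$.

Fix such a point $x\in\Omega$, at which Lemma 7.1 holds and which is a Lebesgue point of $\Theta^s$, $\Psi$, $\gamma$, $\gamma m$ and $Z$. The functions $\zeta_k(x+\epsilon_k\,\cdot)$ are bounded by one. They solve equations with coefficients $a_{ij}(x+\epsilon_k\,\cdot)$ and right hand sides $(Az_k)(x+\epsilon_k\,\cdot)$, which are bounded in $L^s_{\rm loc}$. So they are bounded in $H^1_{\rm loc}$ and locally equicontinuous. The functions $\eta_k(x+\epsilon_k\,\cdot)$ are locally equi-integrable, because $|\eta_k|\le\Psi$.

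Thus every subsequence has a further subsequence along which the first family converges locally uniformly to some $\zeta$, and the second weakly in $L^1_{\rm loc}$ to some $\eta$. Since $Z(x)$ is closed and convex,

$$|\zeta|\le1,\qquad \gamma(x)\zeta\le\sigma,\qquad (A_x\zeta,\eta)\in Z(x)\ \text{ a.e.}$$

Apply Lemma 7.1 to $\zeta$ if $\gamma(x)=0$, and to $\zeta-\sigma/\gamma(x)$ otherwise. Since $|\eta|\le\Psi(x)$, we find

$$G_R(x):=\liminf_k\,\langle F_k(x+\epsilon_k\,\cdot)\rangle_R\ge-\sigma\big(m(x)+\Psi(x)/\gamma_0\big)-e_R(x).$$

The functions $F_k+\Psi+|\gamma|m$ are nonnegative, and averaging over balls preserves their integrals. Fatou's lemma therefore gives $\liminf_k\int_\Omega F_k\ge\int_\Omega G_R$. Since $G_R\ge-\Psi-|\gamma|m$, a second application of Fatou's lemma as $R\to\infty$ proves (7.2). □

**8. Existence of on-off controls.** The cell condition can exclude chattering that Pontryagin's principle allows. In this section $A=-\Delta$, $K=\{0,1\}$, $\delta=0$ and

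$$g=y-\psi(x),\qquad f=f_0(x,y)+uf_1(x,y),\qquad L=L_0(x,y)-u\,\pi(x,y)f_1(x,y).$$

In addition to the hypotheses of Section 2, we assume that $\psi$ and $\pi$ are of class $C^2$, that $f_1\ge0$, and that $\pi_y>0$. Put $p_0(x)=\pi(x,\psi(x))$. With the data evaluated at $y=\psi(x)$, define

$$a=-\Delta\psi-f_0,\qquad b=f_1-a,\qquad m_0=-\Delta p_0-\partial_yL_0-p_0\,\partial_yf_0+a\,\pi_y .$$

THEOREM 8.1. *Assume that $(R_0)$ is feasible and that*

$$m_0<\pi_y(x,\psi)\,C_n(a,b)\quad\text{a.e. on }\{a>0,\ b>0\}.\tag{8.1}$$

*Then $(P_0)$ has a solution, and $\min(P_0)=\min(R_0)$.*

*Proof.* Relaxed controls are here functions with values in $[0,1]$. Let $\bar u$ solve $(R_0)$. Where $f_1(x,\bar y)=0$, we may replace $\bar u$ by $0$ without changing the state or the cost. It therefore suffices to show that

$$E=\{0<\bar u<1,\ f_1(\cdot,\bar y)>0\}$$

is a null set.

If there is an abnormal multiplier, then $-\Delta p-f_y[\bar u]p=\mu\ge0$, with $\mu\ne0$. By the strong maximum principle [18], $p>0$ a.e. The minimum condition for $H^0=p(f_0+uf_1)$ then gives $|E|=0$.

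Otherwise Theorem 3.3 applies. We have

$$H=L_0+pf_0+u(p-\pi)f_1.$$

So a.e. on $E$ we have $p=\pi(x,\bar y)$, and $Z(x)$ is a segment of slope $\kappa=-\pi_y<0$, with the origin in its relative interior. By Corollary 3.6, $E\subset\Sigma$ up to a null set. Since $\bar y\in H^2_{\rm loc}(\Omega)$, we get $\Delta\bar y=\Delta\psi$, and hence $\bar uf_1=a$, a.e. on $E$. Thus $a,b>0$ there, and $Z(x)$ projects onto $[-a,b]$.

By a theorem of Ambrosio, Ponce and Rodiac [1], if the Laplacian of a locally integrable function is a locally finite measure, then its absolutely continuous part vanishes a.e. on each level set of the function. We apply this to $p-p_0$. The adjoint equation then gives $m=m_0$ a.e. on $E$. Now (3.5) contradicts (8.1) unless $|E|=0$. □

Pontryagin's principle alone excludes chattering on the contact set where $m_0<0$. The following example shows that the larger threshold in (8.1) is exact.

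Let $\Omega=B_3$, and let $a,b,\lambda,\Lambda$ be positive constants. Let $\psi\in C^2(\overline\Omega)$ vanish on $\overline B_2$ and be positive elsewhere. Consider

$$\min\ -\int_{B_1}(\lambda+v)\,y\,dx-\Lambda\int_{B_2\setminus B_1}y\,dx,\qquad -\Delta y=v\chi_{B_1},\quad y|_\Gamma=0,\quad y\le\psi.\tag{8.2}$$

PROPOSITION 8.2. *There is $\Lambda_0=\Lambda_0(n,a,b)$ such that the following statements hold for $\Lambda\ge\Lambda_0$.*

1. *Let $v$ take values in $[-a,b]$. For every $\lambda>0$, the control $v=0$ has a normal multiplier and is a local solution in $L^\infty(\Omega)$. It is a global solution if $\lambda\ge C_n(a,b)$. It is not a local solution for Ekeland's distance if $\lambda<C_n(a,b)$.*
2. *Let $v$ take values in $\{-a,b\}$. Then (8.2) has a solution if and only if $\lambda\le C_n(a,b)$.*

*Proof.* Write $C_n=C_n(a,b)$ and $w=-y$. For feasible controls, $w\ge0$ in $B_2$ and

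$$J=\int_{B_1}(\lambda+\Delta w)\,w\,dx+\Lambda\int_{B_2\setminus B_1}w\,dx.$$

In particular $J\ge0$ if $\|v\|_\infty\le\lambda$. A normal multiplier for $v=0$ is given by $p=0$ and $\mu=(\lambda\chi_{B_1}+\Lambda\chi_{B_2\setminus B_1})\,dx$. If $w=W_R$ is a coated ball contained in $B_1$, then

$$J=(\lambda-C_n)\int W_R\,dx.$$

Letting $R\to0$ proves the last assertion of statement 1.

Let a feasible control with values in $[-a,b]$ have $J\le0$. Then $\int_{B_2\setminus B_1}w\le C/\Lambda$, with $C$ independent of $\lambda$. Take a smooth cutoff $0\le\varphi\le1$, equal to one on $B_{4/3}$ and supported in $B_{5/3}$. Since $w$ is harmonic in the annulus, interior estimates give $|\Delta(\varphi w)|\le\min(a,b)$ outside $B_1$ when $\Lambda$ is large. Theorem 3.5 applied to $\varphi w$ yields

$$-\int_{B_1}w\,\Delta w\,dx\le C_n\int_{B_2}w\,dx+b\int_{B_2\setminus B_1}w\,dx .$$

Hence

$$J\ge(\lambda-C_n)\int_{B_1}w\,dx+(\Lambda-C_n-b)\int_{B_2\setminus B_1}w\,dx .$$

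Take also $\Lambda_0>C_n+b$. For $\lambda\ge C_n$ the minimum is then zero, which completes statement 1. For $\lambda>C_n$ it is attained only if $v=0$ in $B_1$.

We turn to statement 2. If $\lambda<C_n$, Theorem 8.1 applies with $v=-a+(a+b)u$, $\pi=y$ and $m_0=\lambda$ in $B_1$. If $\lambda=C_n$, the coated ball that fills $B_1$ gives a solution. If $\lambda>C_n$, every feasible two-valued control has positive cost. The infimum is nevertheless zero. Indeed, small negative constant controls are strictly feasible, so they are limits of feasible two-valued controls, and their cost tends to zero. □

For $\lambda=C_n(a,b)$, every family of disjoint coated balls that fills $B_1$ up to a null set gives an optimal two-valued control.

**9. The cell condition in the control of variational inequalities.** We now replace (2.1) by (2.2), where $\beta$ is the graph of the obstacle $y\ge0$. The known optimality systems [3], [16], [17] contain an additional multiplier in the adjoint equation. Where the reaction $\xi$ is nonzero this multiplier has no prescribed sign, so the adjoint equation gives no information on $L_y$ there. Coated balls that lift the state off the obstacle give the following condition.

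THEOREM 9.1. *Let $\bar u$ solve $(P_\delta)$ for the obstacle problem, and assume that this problem is strongly stable on the right. Then the following holds for a.e. $x$ such that $\bar y(x)=0$ and $g(x,0)<\delta$. If $v_+,v_-\in K$ satisfy*

$$L(x,0,v_\pm)\le L(x,0,\bar u(x)),\qquad a:=f(x,0,v_+)>0,\qquad b:=-f(x,0,v_-)>0,$$

*then*

$$\big(b+C_n(a,b)\big)L_y(x,0,v_+)+\big(a-C_n(a,b)\big)L_y(x,0,v_-)\ge0.\tag{9.1}$$

*Proof.* Suppose not. By measurable selection and Lusin's theorem, there are violating pairs $v_\pm(x)$ on a compact set $S_1$ of positive measure, on which $\Theta$, $a$, $b$ and $L_y(x,0,v_\pm(x))$ are continuous. Let $x_0\in S_1$ be a density point. Let $Z(x)$ now denote the segment with endpoints $(f,L_y)(x,0,v_\pm(x))$.

Let $z$ be a coated ball with parameters $a(x_0),b(x_0)$, in coordinates in which $A_{x_0}=-\Delta$. Define $\eta$ by $(A_{x_0}z,\eta)\in Z(x_0)$. The corresponding weight of $v_+$ is $(b+A_{x_0}z)/(a+b)$. By the equality case of Theorem 3.5, $\int\eta z$ equals the left hand side of (9.1) multiplied by $(a+b)^{-1}\int z$. So it is negative. After mollifying and rescaling, we may assume that $0\le z\in C_c^\infty(B_1)$ and $I=\int\eta z<0$.

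We repeat the construction of Proposition 6.3, with the weight $\Theta+|\xi_{\bar u}|$ in Lemma 5.2. Put

$$\tilde y=\bar y+(1-\theta)\epsilon^2z^\epsilon\ge0 .$$

Let $\tilde\xi=0$ on $S\cup N_\epsilon$ and $\tilde\xi=\xi_{\bar u}$ elsewhere, so that $\tilde\xi\in\beta(\tilde y)$. The residual

$$e=(f(\cdot,\tilde y,\bar u)-\tilde\xi-A\tilde y)\chi_{\Omega\setminus S}$$

is bounded by $C(\Theta+|\xi_{\bar u}|)\chi_{N_\epsilon\setminus S}$. Let $c$ be its correction from Lemma 5.2.

Since $\bar y\in H^2_{\rm loc}(\Omega)$ vanishes on $S$, we have $A\bar y=0$ a.e. on $S$. Hence, on $S$,

$$A\tilde y+c=(1-\theta)(A_{x_0}z)^\epsilon+o_\rho(1)+o(1).$$

This value lies between $f(\cdot,\tilde y,v_-)$ and $f(\cdot,\tilde y,v_+)$. So a mixture $\nu$ of $v_-$ and $v_+$ satisfies $f(\cdot,\tilde y,\nu)-A\tilde y=c$ on $S$. Put $\nu=\bar u$ elsewhere.

Lemma 2.1 gives (6.3) again, and $V(\nu)=o(\epsilon^2)$ because the state constraint is inactive near $S$. Since $L[\nu]\le L[\bar u]$,

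$$J(\nu)-J(\bar u)\le\int_\Omega L_y[\nu](y_\nu-\bar y)\,dx+o(\epsilon^2)=(1-\theta)\,\epsilon^2\,k\epsilon^n\big(I+O(\theta)+o_\rho(1)\big)+o(\epsilon^2).$$

On the other hand, strong stability and the density of ordinary controls give $J(\nu)+rV(\nu)\ge J(\bar u)$. For small $\theta$, $\rho$ and $\epsilon$, this is a contradiction. □
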